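# A Short Proof of Hinderer's Extrapolation Theorem for Finite-Stage Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a stationary dynamic program with bounded rewards and an arbitrary discount factor $\beta>0$. Suppose that value iteration has been stopped after $k$ stages, while the horizon of interest is $N>k$. One then wants bounds for the value function $V^N$ in terms of $V^0,\dots,V^k$.

Hinderer [3, Sect. 4] obtained an infinite family of such bounds by writing $V^N-V^\nu$ as a telescoping sum and shifting each term back to the known stages. His central result has two parts.

(i) Every estimate of the family is improved, in the weak sense, by a member of an explicit finite subfamily [3, Theorem 4.7].

(ii) Among the estimates which repeat a single difference $V^d-V^{d-c}$, with the lag $c$ fixed, there is an explicit best one, and it improves as $k$ grows [3, Theorem 4.9; for $c=1$, Theorem 4.5(i)].

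In [3] the two parts have separate proofs, each by successive eliminations. We obtain both from one induction, under the same assumptions. The idea is to cut the telescoping sum at its last index below $N$. The part before the cut is an estimate for a shorter horizon. The part after the cut is a shifted telescoping sum for a difference which is already known exactly, so it can be replaced by that difference. The argument also gives a little more: the finite subfamily in (i) can be reduced, and the class of competitors in (ii) can be enlarged.

Section 2 fixes the model, and Section 3 describes the estimates and the earlier work. The proof is in Section 4. In Section 5 we recover the asymptotic error bounds of [3, Sect. 4] and compute the intersection of all the estimates by a recursion. Section 6 contains a small example. The applications to auxiliary functions and policies in [3, Sects. 5 and 6] are not considered here.

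## 2. The Model

Let $S$ be a nonempty set, and let $B$ be a set of bounded real functions on $S$ which is closed under the addition of constants. Let $\beta\in(0,\infty)$, and let $U:B\to B$ satisfy

$$v\le w\ \Rightarrow\ Uv\le Uw,\qquad U(v+\alpha)=Uv+\beta\alpha\quad(\alpha\in\mathbb R).\tag{2.1}$$

We fix $V^0\in B$ and put $V^{n+1}:=UV^n$. Nothing else will be assumed.

This covers the model of [3]. There the state and action spaces are Borel spaces, the reward $r$ and the terminal reward $V^0$ are bounded and measurable, $q$ is a transition probability, and

$$(Uv)(s)=\sup_{a\in D(s)}\Big\{r(s,a)+\beta\int q(s,a,dt)\,v(t)\Big\}.$$

For $B$ one takes the bounded functions $v$ such that $v,Uv,U^2v,\dots$ are universally measurable. Then (2.1) is evident. As in [3], we take from the foundations of the subject that $V^0\in B$ and that $U^nV^0$ is the $n$-stage value function [2, Theorems 13.2 and 14.4]. This serves only to interpret the sequence $(V^n)$.

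To treat upper and lower bounds together, we associate with a bounded function $v$ the interval

$$[v]:=[\inf v,\ \sup v].$$

Sums and multiples of intervals are formed elementwise, so that $[v+w]\subset[v]+[w]$.

An *estimate* $e$ assigns a closed interval $e(s)$ to every state $s$. It *holds* for $V^N$ if $V^N(s)\in e(s)$ for all $s$. As in [3], we say that $e'$ *improves* $e$ if $e'(s)\subset e(s)$ for all $s$, equality being allowed, and we then write $e'\subset e$. A subset of a set $E$ of estimates is *complete* in $E$ if it contains an improvement of each member of $E$. A member of $E$ which improves all members is a *best estimate* within $E$.

## 3. The Estimates and Earlier Work

**A.** A *step* is a triple $(i,j,\rho)$ of nonnegative integers with $\rho\le\min(i,j)$. Its *length* is $j-i$, which may be zero or negative. A *chain* $\Gamma$ from $i_0$ to $i_m$ is a sequence of steps $(i_\mu,i_{\mu+1},\rho_\mu)$, $0\le\mu<m$. We put

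$$I(\Gamma):=\sum_{\mu=0}^{m-1}\beta^{\rho_\mu}\big[V^{i_{\mu+1}-\rho_\mu}-V^{i_\mu-\rho_\mu}\big],\qquad e(\Gamma):=V^{i_0}+I(\Gamma).\tag{3.1}$$

The empty chain at $i_0$, with $m=0$ and $I(\Gamma)=\{0\}$, is allowed.

For given $k$, the chain is *admissible* if only $V^0,\dots,V^k$ occur in (3.1), that is, if

$$i_0\le k\qquad\text{and}\qquad\rho_\mu\ge\max(i_\mu,i_{\mu+1})-k,\quad 0\le\mu<m.\tag{3.2}$$

For $1\le k<N$, Hinderer's classes are the following. (For $k=0$ no admissible chain ends at $N>0$.)

- $E_1$ consists of the estimates $e(\Gamma)$ of all admissible chains ending at $N$.
- $E_2$ is the subset given by the chains with $\rho_\mu=(\max(i_\mu,i_{\mu+1})-k)^+$ for all $\mu$, with $i_\mu\ne i_0$ for $\mu\ge1$, with $i_1<\dots<i_m$, and with $i_2>k$ if $m\ge2$. It is finite, since $i_0\le k$ and $i_1<\dots<i_m=N$.
- $E_3(c)$, for $1\le c\le k$, is the subset of $E_1$ given by the chains whose steps all have length $c$ and for which $d:=i_{\mu+1}-\rho_\mu$ does not depend on $\mu$.

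**B.** Bounds built from the extreme values of $V^k-V^{k-1}$ go back to MacQueen [5] and Porteus [6], who used them for the discounted infinite-stage problem. For later work on extrapolation see Hübner [4] and Waldmann [7].

The only proof of the completeness of $E_2$ known to us is the original one. It passes from $E_1$ to $E_2$ through three intermediate classes. The numbers $\rho_\mu$ are normalized, loops are deleted, returns to $\{0,\dots,k\}$ are bypassed, and local maxima are removed one at a time. The best estimate within $E_3(c)$ is then found by a second argument, which determines $E_2\cap E_3(c)$ and compares the pairs $(i_0,d)$ by two kinds of moves.

Our elementary tools are those of [3]. In particular, Lemma 4.1 below is the telescoping argument of [3, Lemmas 4.4 and 4.6], which builds on [6], and we include its proof. Hinderer also merges two adjacent steps, in part (d) of his proof of Theorem 4.7, and absorbs an initial step of length $c$ into the known function, in his (4.26). What we add is the cut, which disposes of a whole tail at once and makes the intermediate classes and the second argument unnecessary. Cutting a path at its last exit from a set is, of course, a familiar device in the theory of Markov chains.

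## 4. Completeness and Best Estimates

**Lemma 4.1.** *Every chain $\Gamma$ from $a$ to $b$ satisfies $[V^b-V^a]\subset I(\Gamma)$. In particular, $e(\Gamma)$ holds for $V^b$.*

*Proof.* Applying $U$ to $w+\inf(v-w)\le v\le w+\sup(v-w)$ gives $[Uv-Uw]\subset\beta[v-w]$. Hence $[V^j-V^i]\subset\beta^\rho[V^{j-\rho}-V^{i-\rho}]$ for every step $(i,j,\rho)$. Now sum over the steps of $\Gamma$. ∎

We call a chain *direct* if it starts in $\{0,\dots,k\}$ and each of its steps has the form

$$(j-c,\ j,\ j-k),\qquad 1\le c\le k<j,$$

where $c$ may vary from step to step. Such a step contributes $\beta^{j-k}[V^k-V^{k-c}]$ to (3.1). Direct chains are admissible.

**Theorem 4.2.** *Let $k,N\ge0$. For every admissible chain $\Gamma$ ending at $N$ there is a direct chain $\Gamma^*$ ending at $N$ such that $e(\Gamma^*)\subset e(\Gamma)$. If all steps of $\Gamma$ have the same positive length, then all steps of $\Gamma^*$ may be taken to have that length.*

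*Proof.* We use induction on $N$. If $N\le k$, take the empty chain at $N$. Its estimate is $\{V^N\}$, which is contained in $e(\Gamma)$ by Lemma 4.1.

Let $N>k$. Since $i_0<N$, there is a last position $\lambda$ with $i_\lambda<N$. Write $i_\lambda=N-c$, and cut $\Gamma$ at this position into a head $\Gamma'$ and a tail $\Gamma''$.

Every step of the tail ends at an index $\ge N$, so it has $\rho_\mu\ge N-k$ by (3.2). We may therefore subtract $N-k$ from all three entries of each of these steps. The result is a chain from $k-c$ to $k$, whose interval is $\beta^{k-N}I(\Gamma'')$. Thus $c\le k$, and Lemma 4.1 gives

$$\beta^{N-k}[V^k-V^{k-c}]\subset I(\Gamma'').$$

The head is admissible and ends at $N-c<N$. By induction, $e(\Gamma')$ is improved by the estimate of a direct chain ending at $N-c$. Append the step $(N-c,N,N-k)$ to that chain. We obtain a direct chain $\Gamma^*$ with

$$e(\Gamma^*)\subset e(\Gamma')+I(\Gamma'')=e(\Gamma).$$

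If all steps of $\Gamma$ have the same positive length, then the tail is the last step and $c$ is that length. Hence the second assertion is carried along by the same induction. ∎

Hinderer's results can now be read off.

**Corollary 4.3** ([3, Theorems 4.5(i), 4.7 and 4.9]). *Let $1\le k<N$.*

(i) *All estimates in $E_1$ hold for $V^N$, and the finite set $E_2$ is complete in $E_1$. Indeed, its subset given by the direct chains is already complete.*

(ii) *Let $1\le c\le k$, and write $N-k=nc+t$ with $n\ge0$ and $1\le t\le c$. Put $\gamma_n:=\beta^t\sum_{j=0}^n\beta^{cj}$. Then*

$$\gamma_n\inf(V^k-V^{k-c})\le V^N-V^{k+t-c}\le\gamma_n\sup(V^k-V^{k-c}).\tag{4.1}$$

*This estimate belongs to $E_2\cap E_3(c)$ and improves the estimate of every admissible chain ending at $N$ whose steps all have length $c$. In particular, it is a best estimate within $E_3(c)$. For fixed $c$ and $N$ it improves as $k$ increases, $c\le k<N$.*

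*Proof.* (i) A direct chain ending at $N$ has $i_0\le k<i_1<\dots<i_m$ and $\rho_\mu=i_{\mu+1}-k$, so its estimate lies in $E_2$. Apply Lemma 4.1 and Theorem 4.2.

(ii) Exactly one direct chain with steps of length $c$ ends at $N$, namely the one through $k+t-c,\ k+t,\ \dots,\ N$. Its estimate is (4.1), and it lies in $E_3(c)$ with $d=k$. The optimality is therefore the second assertion of Theorem 4.2. Finally, this chain remains admissible when $k$ is replaced by $k+1<N$, so its estimate is improved by (4.1) for $k+1$. ∎

For $c=1$, estimate (4.1) is the basic extrapolation bound [3, (4.13)]:

$$[V^N-V^k]\subset(\beta+\beta^2+\dots+\beta^{N-k})\,[V^k-V^{k-1}].$$

*Remark.* Let $k=3$ and $N=8$, and take any admissible chain through $2,0,3,6,4,7,10,8$. The induction cuts at $7$, then at $4$, then at $3$. It produces the direct chain through $3,4,7,8$.

## 5. Error Bounds and Computation

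**A.** The *error bound* of an estimate $v_1\le V^N\le v_2$ is defined in [3] as

$$\sup_s\frac{v_2(s)-v_1(s)}{\min(|v_1(s)|,|v_2(s)|)},$$

where $0/0:=0$ and $\alpha/0:=\infty$ for $\alpha>0$. The remaining assertions of [3] about (4.1), namely Theorems 4.5(ii), (iii) and 4.10, concern the limit of this quantity. They follow from the same continuity argument as in [3], and no exceptional case has to be excluded.

**Theorem 5.1.** *Fix $1\le t\le c\le k$. Put $[x,y]:=[V^k-V^{k-c}]$ and*

$$h(\delta):=\min_{z\in\{x,y\}}\ \inf_s\big|\beta^tz+\delta V^{k+t-c}(s)\big|.$$

*For $N=k+nc+t$ and $n\to\infty$, the error bound of (4.1) converges in $[0,\infty]$ to*

$$\beta^t(y-x)\big/h\big((1-\beta^c)^+\big).$$

*Proof.* The error bound equals $\beta^t(y-x)/h(\delta_n)$, where $\delta_n:=\beta^t/\gamma_n\to(1-\beta^c)^+$. The function $h$ is Lipschitz with constant $\sup|V^{k+t-c}|$. This proves the assertion for $y>x$. For $y=x$ all the quotients are zero. ∎

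**B.** The direct chains can be numerous, but one does not have to list them in order to use them all.

**Theorem 5.2.** *Let $1\le k<N$, and put $[x_c,y_c]:=[V^k-V^{k-c}]$ for $1\le c\le k$. Define $l^j:=u^j:=V^j$ for $j\le k$ and, pointwise for $j>k$,*

$$l^j:=\max_{1\le c\le k}\big(l^{j-c}+\beta^{j-k}x_c\big),\qquad u^j:=\min_{1\le c\le k}\big(u^{j-c}+\beta^{j-k}y_c\big).\tag{5.1}$$

*Then $\bigcap_{e\in E_1}e(s)=[l^N(s),u^N(s)]$ for every $s\in S$.*

*Proof.* By Theorem 4.2 it suffices to intersect the estimates of direct chains. A direct chain ending at $j\le k$ is empty. One ending at $j>k$ consists of an arbitrary direct chain ending at some $j-c$, $1\le c\le k$, followed by the step $(j-c,j,j-k)$. Hence the largest lower endpoints and the smallest upper endpoints satisfy (5.1). ∎

This is Bellman's recursion for shortest paths [1]. Once the numbers $x_c$ and $y_c$ are known, it needs $O(k(N-k))$ arithmetic operations per state and makes no use of the transition law.

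## 6. An Example

Take $S=\{0,1,2\}$, a single action, $\beta=1$, $V^0\equiv0$ and $r(s)=s$. State $0$ is absorbing, and states $1$ and $2$ are interchanged at each stage. Then

$$V^1=(0,1,2),\qquad V^2=(0,3,3),\qquad V^5=(0,7,8).$$

Let $k=2$ and $N=5$. We have $[V^2-V^1]=[0,2]$ and $[V^2-V^0]=[0,3]$. The five direct chains give the following bounds.

| Indices of the chain | Lower bound | Upper bound |
|---|---|---|
| $2,3,4,5$ | $(0,3,3)$ | $(6,9,9)$ |
| $2,3,5$ or $2,4,5$ | $(0,3,3)$ | $(5,8,8)$ |
| $1,3,5$ | $(0,1,2)$ | $(6,7,8)$ |
| $1,3,4,5$ | $(0,1,2)$ | $(7,8,9)$ |

The first and third rows are (4.1) for $c=1$ and $c=2$. At state $0$ the second row is better than both, so chains with unequal steps cannot be omitted from a complete class in general.

Recursion (5.1) gives $u^5=(5,7,8)$, which no single row attains. By Theorem 4.2 there is therefore no best estimate within $E_1$ in this example, although there is one within each $E_3(c)$.
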